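# Top Feasible Arm Identification: A Short Proof of the Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In top feasible arm identification, an agent samples $K$ vector-valued arms to find the $m$ with the highest reward among those whose means lie in a set $P$. Katz-Samuels and Scott (2019) bounded the sample complexity of their algorithm, TF-LUCB, by the cost of the cheapest way to reject the remaining arms as suboptimal or infeasible. We give a short, self-contained proof of this master theorem for the unmodified algorithm. Once infeasible arms are assigned the value $-\infty$, TF-LUCB follows the rules of ordinary LUCB, and the main step reduces to two chains of inequalities. We also correct two normalizations in the printed bound and show that both corrections are necessary.

## 1 Introduction

A constrained bandit problem offers two grounds for rejecting an arm: its reward may be too low, or its mean may violate the constraint. When both apply, one can be much cheaper to establish than the other. The master theorem of Katz-Samuels and Scott (2019, Theorem 3) says that TF-LUCB does essentially as well as if it had been told which ground to use for each arm.

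Their proof divides the arms into three classes and shows that every round pulls a "needy" arm. An arm can be needy either because its feasibility is undecided or because its reward estimate is too rough. The algorithm also has two rules for choosing its first arm and two rules for stopping.

We remove these distinctions from the main step by building feasibility into the confidence intervals. An arm's lower bound is $-\infty$ until it is declared feasible, and its upper bound becomes $-\infty$ when it is declared infeasible. Both selection rules then pick an arm with the smallest lower bound. Every kind of neediness becomes the single condition that an interval contains a fixed threshold.

As a result, we never enumerate the classes or feasibility states of the two pulled arms, and instances with fewer than $m$ feasible arms need no separate argument. Section 5 contains the entire analysis of the algorithm. The appendices verify the standard confidence bound and treat the constants.

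## 2 Related Work

LUCB and the idea of charging each round to an arm whose interval contains a midpoint threshold are due to Kalyanakrishnan et al. (2012); see also Kaufmann and Kalyanakrishnan (2013). We use this idea, and we follow Katz-Samuels and Scott (2019) in fixing a partition of the rejected arms. Our description of their proof rests on the outline in their Section 5. We use none of their lemmas.

Hou et al. (2023) and Cai and Kandasamy (2025) analyze related constrained algorithms for $m=1$. The former also set their threshold to $-\infty$ when no arm is suboptimal. The latter split the stopping time according to the classes of the two chosen arms, and then according to whether their feasibility has been decided. This is the kind of decomposition that we avoid.

Huang et al. (2017) run LUCB, with $m=1$, on intervals for real-valued monotone functions of several means. Assigning infinite values to infeasible points is standard in optimization (Rockafellar, 1970). Our contribution is to observe that TF-LUCB already runs LUCB on such extended values, and to give a threshold argument that holds with infinite endpoints.

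The confidence radius comes from Kaufmann et al. (2016). We verify it by the usual peeling method, described for example by Howard et al. (2021).

## 3 Problem Statement

**Problem Parameters.** Arm $i\in[K]=\{1,\dots,K\}$ yields i.i.d. samples from a distribution $\nu_i$ on $\mathbb R^D$ with mean $\boldsymbol\mu_i$, independently of the other arms. Its reward is $\theta_i=\boldsymbol r^\top\boldsymbol\mu_i$, where $\boldsymbol r$ is a known unit vector. As in the source paper, the means and the nonempty set $P$ lie in the open ball of radius $1/2$ about the origin.

Let $\mathrm{FEAS}=\{i:\boldsymbol\mu_i\in P\}$ and let $\mathrm{INFEAS}$ be its complement. Let $\theta^*$ be the $m$th largest feasible reward, or $-\infty$ if $|\mathrm{FEAS}|<m$. Define

$$\mathrm{OPT}=\{i\in\mathrm{FEAS}:\theta_i\ge\theta^*\},\qquad \mathrm{SUBOPT}=\{i\in[K]:\theta_i<\theta^*\}.$$

An instance belongs to the class $\mathcal M$ if no mean lies on $\partial P$ and the $m$th and $(m+1)$th largest feasible rewards differ whenever both exist. For such instances,

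$$|\mathrm{OPT}|=\min(m,|\mathrm{FEAS}|).$$

In particular, $|\mathrm{OPT}|=m$ whenever $\mathrm{SUBOPT}\neq\varnothing$.

**Goal.** A partition $(S,I)$ of $[K]\setminus\mathrm{OPT}$ is *valid* if $S\subset\mathrm{SUBOPT}$ and $I\subset\mathrm{INFEAS}$. Taking $I=\mathrm{INFEAS}$ shows that one exists. The agent must return OPT together with a valid partition. We write $\tau$ for its total number of pulls.

**Sub-Gaussian Assumption.** Each arm is $\sigma$-sub-Gaussian in the source paper's sense: $\mathbb E\exp((\boldsymbol a^\top\boldsymbol X)^2/\sigma^2)\le2$ for $\boldsymbol X\sim\nu_i$ and every unit vector $\boldsymbol a$.

**Feasibility Test.** The subroutine $\mathrm{TestF}(i,n)$ maps the first $n$ samples of arm $i$ to True (feasible), False (infeasible), or ?, with $\mathrm{TestF}(i,0)={?}$. We call it *reliable with costs* $\eta_1,\dots,\eta_K$ if, for each $i$, with probability at least $1-\delta/(2K)$,

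- it never gives a wrong verdict on arm $i$, and
- it gives a verdict for every $n\ge\eta_i$.

This is the source theorem's hypothesis applied to $(\nu_i,P)$, with $\eta_i=\eta(\nu_i,P)$; a test that has stopped keeps its verdict. Since $\eta_i$ bounds a number of samples, we may take it to be a positive integer.

## 4 TF-LUCB and Its Upper Bound

Let $\hat\theta_{i,n}$ be the empirical reward of arm $i$ after $n$ samples. With $\beta=\log(2K/\delta)$, the algorithm's confidence radius is

$$u(n)=\sigma\sqrt{\frac{2\beta+6\log\beta+3\log\log(en)}{n}}.$$

Set $u(0)=\infty$ and $\hat\theta_{i,0}=0$. Within a round, $N_i$ is the number of earlier pulls of arm $i$, and $\hat\theta_i=\hat\theta_{i,N_i}$.

**Algorithm.** Round $t$ proceeds as follows, with ties broken arbitrarily.

1. Let $F_t$ and $G_t$ be the sets of arms for which $\mathrm{TestF}(i,N_i)$ is True and ?, respectively. Let $E_t=F_t\cup G_t$.
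2. Let $\mathrm{TOP}_t$ consist of the $\min(m,|E_t|)$ arms of $E_t$ with the largest $\hat\theta_i$.
3. If $\mathrm{TOP}_t\subset F_t$ and $\hat\theta_i-u(N_i)\ge\hat\theta_j+u(N_j)$ for all $i\in\mathrm{TOP}_t$ and $j\in E_t\setminus\mathrm{TOP}_t$, stop and return $(\mathrm{TOP}_t,\ E_t\setminus\mathrm{TOP}_t,\ E_t^c)$.
4. Let $h$ minimize $\hat\theta_i-u(N_i)$ over $\mathrm{TOP}_t\cap G_t$ if that set is nonempty, and over $\mathrm{TOP}_t$ otherwise.
5. If $E_t\setminus\mathrm{TOP}_t$ is nonempty, let $l$ maximize $\hat\theta_j+u(N_j)$ over it, and pull $l$. In either case, pull $h$.

Step 3 includes the source's other stopping rule, $\mathrm{TOP}_t=F_t=E_t$, as the case where the comparison is vacuous.

For a valid partition $(S,I)$, define the gaps

$$\Delta_i=\min_{j\in\mathrm{OPT}}(\theta_j-\theta_i)\quad(i\in S),\qquad \Delta_i=\min_{j\in S}(\theta_i-\theta_j)\quad(i\in\mathrm{OPT}).$$

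They lie in $(0,1)$ if $S\ne\varnothing$ and are infinite otherwise. Let $T(x)$ be the least positive integer such that $u(n)\le x/4$ for all $n\ge T(x)$, and let

$$F(x,y)=x^{-2}\log\big(y\max(1,\log x^{-2})\big).$$

Set $T(\infty)=F(\infty,y)=0$. The cost of the partition is

$$\mathcal U(S,I)=\sum_{i\in S}F(\Delta_i,\tfrac K\delta)+\sum_{i\in I}\eta_i+\sum_{i\in\mathrm{OPT}}\max\big(F(\Delta_i,\tfrac K\delta),\eta_i\big).$$

**Theorem 1.** *Let $\delta\in(0,1)$, let the instance belong to $\mathcal M$, and let TestF be reliable with costs $\eta_i$. With probability at least $1-\delta$, TF-LUCB returns OPT and a valid partition, and for every valid $(S,I)$,*

$$\tau\le2\Big(\sum_{i\in S}T(\Delta_i)+\sum_{i\in I}\eta_i+\sum_{i\in\mathrm{OPT}}\max(T(\Delta_i),\eta_i)\Big).\tag{1}$$

*Consequently,*

$$\tau\le\min_{(S,I)\text{ valid}}c\,\sigma^2\,\mathcal U(S,I).\tag{2}$$

*Here $c$ is a universal constant for $1/2\le\sigma\le e^{K/\delta}$, and $c=O(\sigma^{-2}+\log\log(3+\sigma))$ for all $\sigma>0$.*

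Bound (2) is the source's bound with two normalizations made explicit. The printed statement does not truncate the inner logarithm in $F$, and it calls $c$ universal without restricting $\sigma$. Read literally, it fails when a gap tends to $1$ or when $\sigma$ tends to $0$ or $\infty$. Appendix C gives the examples and shows that the order of $c$ in $\sigma$ cannot be improved. Bound (1) needs neither qualification.

## 5 Proof of the Upper Bound

If $K=1$, the algorithm pulls the only arm until TestF answers, and the theorem is immediate. Assume $K\ge2$.

**The Good Event.** Let $\mathcal E$ be the event that, for every arm $i$, both guarantees of TestF hold and

$$|\hat\theta_{i,n}-\theta_i|<u(n)\quad\text{for all }n.$$

Standard concentration gives $\Pr(\mathcal E)\ge1-\delta$ (Appendix A). The rest of the argument is deterministic and takes place on $\mathcal E$.

**Extended Intervals.** In round $t$, define

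$$v_i=\begin{cases}\theta_i&i\in\mathrm{FEAS}\\-\infty&\text{otherwise,}\end{cases}\qquad L_i=\begin{cases}\hat\theta_i-u(N_i)&i\in F_t\\-\infty&\text{otherwise,}\end{cases}\qquad U_i=\begin{cases}\hat\theta_i+u(N_i)&i\in E_t\\-\infty&\text{otherwise.}\end{cases}$$

Since $F_t\subset\mathrm{FEAS}\subset E_t$, every arm satisfies $L_i\le v_i\le U_i$. Moreover, *$h$ minimizes $L_i$ over $\mathrm{TOP}_t$ under either rule of Step 4*, because arms in $G_t$ have $L_i=-\infty$.

Fix a valid partition $(S,I)$. Set $\gamma=-\infty$ if $S=\varnothing$, and otherwise set

$$\gamma=\tfrac12\Big(\min_{i\in\mathrm{OPT}}\theta_i+\max_{j\in S}\theta_j\Big).$$

In both cases,

$$\mathrm{OPT}=\{i:v_i>\gamma\},\qquad|\theta_i-\gamma|\ge\Delta_i/2\quad\text{for }i\in\mathrm{OPT}\cup S.\tag{3}$$

Say that arm $i$ *crosses* if $L_i\le\gamma<U_i$.

**Lemma 1.** *Every round in which the algorithm does not stop pulls an arm that crosses.*

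*Proof.* If $h$ does not cross, then $L_h>\gamma$ or $U_h\le\gamma$. We show that in either case $l$ exists and crosses.

Suppose $L_h>\gamma$. Then $v_i\ge L_i>\gamma$ throughout $\mathrm{TOP}_t$, so $\mathrm{TOP}_t\subset F_t\cap\mathrm{OPT}$. Since $|\mathrm{TOP}_t|=\min(m,|E_t|)\ge|\mathrm{OPT}|$, we get $\mathrm{TOP}_t=\mathrm{OPT}$. The algorithm did not stop, so $l$ exists and $U_l>L_h$. As $l\notin\mathrm{OPT}$,

$$L_l\le v_l\le\gamma<L_h<U_l.$$

Suppose $U_h\le\gamma$. Then $h\notin\mathrm{OPT}$. Also $\gamma\ge\hat\theta_h>-\infty$, so $S\neq\varnothing$ and $|\mathrm{OPT}|=m\ge|\mathrm{TOP}_t|$. Hence some $o\in\mathrm{OPT}$ lies in $E_t\setminus\mathrm{TOP}_t$. Thus $l$ exists, and

$$L_l\le\hat\theta_l\le\hat\theta_h\le\gamma<v_o\le U_o\le U_l.\qquad\square$$

**Sample Complexity.** An arm $i$ that crosses lies in $E_t$, and (3) bounds its number of earlier pulls:

- If $i\in I$, then $i\in G_t$, so $N_i<\eta_i$.
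- If $i\in S$, then $\gamma<U_i\le\theta_i+2u(N_i)$. Hence $u(N_i)>\Delta_i/4$ and $N_i<T(\Delta_i)$.
- If $i\in\mathrm{OPT}$, then either $i\in G_t$, or $i\in F_t$ and $\theta_i-2u(N_i)<L_i\le\gamma$. Hence $N_i<\max(\eta_i,T(\Delta_i))$.

Charge each non-stopping round to a pulled arm that crosses. Each charge to arm $i$ increases $N_i$, so the number of charges to $i$ is at most its summand in (1). A round makes at most two pulls. The algorithm therefore stops, and (1) holds. Substituting the elementary estimate for $T$ in Appendix B gives (2).

**Correctness.** In the final round, $\mathrm{TOP}_t\subset\mathrm{FEAS}$ and $E_t^c\subset\mathrm{INFEAS}$. If $j\in E_t\setminus\mathrm{TOP}_t$, then $\mathrm{TOP}_t$ consists of $m$ feasible arms $i$, each satisfying

$$\theta_j\le U_j\le L_i<\theta_i.$$

Thus $j\in\mathrm{SUBOPT}$. Every rejected arm is therefore rejected for a correct reason, and in particular $\mathrm{OPT}\subset\mathrm{TOP}_t$. Equality follows from $|\mathrm{TOP}_t|\le\min(m,|\mathrm{FEAS}|)=|\mathrm{OPT}|$. This proves Theorem 1. $\blacksquare$

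## 6 Conclusion

The priority that TF-LUCB gives to undecided arms is the usual LUCB rule applied to rewards in $[-\infty,\infty)$. With this reading, a single threshold argument handles feasibility and reward together. Apart from setting the threshold, the partition serves only to count how long each individual arm can cross it.

## A Probability of the Good Event

The source takes its confidence bound from Kaufmann et al. (2016). That bound is usually stated one-sidedly, for small error probabilities, and under a moment generating function assumption. We check it here under the source's definition, for all $K\ge2$ and $\delta\in(0,1)$.

The only external tool is Ville's inequality (Ville, 1939): a nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

**Moment Generating Function.** Fix an arm and let $Y=\boldsymbol r^\top\boldsymbol X/\sigma$, so that $\mathbb Ee^{Y^2}\le2$. The function $g(y)=e^{-y^2}$ satisfies $g''\le4e^{-3/2}<0.9$. Expanding $g(y-\lambda/2)$ about $y$ and multiplying by $e^{y^2}$ gives

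$$e^{\lambda y-\lambda^2/4}\le1+\lambda y+\tfrac{0.9}{8}\lambda^2e^{y^2}.$$

Taking expectations and using $1+z\le e^z$, we obtain $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{b\lambda^2/2}$ for all real $\lambda$, with $b=0.95$. Thus, for $W_n=n(\hat\theta_{i,n}-\theta_i)/\sigma$, the process $\exp(\lambda W_n-b\lambda^2n/2)$ is a supermartingale.

**Peeling.** For integers $k\ge0$, set

$$z_k=\beta+3\log\beta+\tfrac32\log(1+0.9k),\qquad n_k=e^{0.9(k+1/2)},\qquad\lambda_k=\sqrt{2z_k/(bn_k)}.$$

Apply Ville's inequality with $\pm\lambda_k$. Except with probability $2e^{-z_k}$, every $n$ with $0.9k\le\log n<0.9(k+1)$ satisfies

$$|W_n|<\frac{z_k}{\lambda_k}+\frac{b\lambda_kn}{2}=\sqrt{2bz_kn}\,\cosh\Big(\tfrac12\log\frac n{n_k}\Big)\le\sqrt{2z_kn}\le\frac{n\,u(n)}\sigma.$$

Here we used $0.95\cosh^2(0.225)<1$. With $\alpha=\delta/(2K)=e^{-\beta}$, convexity gives

$$\sum_{k\ge0}2e^{-z_k}\le\frac{2\alpha}{\beta^3}\Big(1+\int_{1/2}^\infty(1+0.9s)^{-3/2}\,ds\Big)<\frac{5.7\,\alpha}{\beta^3}.$$

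Including the failure probability of TestF, each arm violates the conditions of $\mathcal E$ with probability at most

$$q(\alpha)=\alpha+\frac{5.7\,\alpha}{\log^3(1/\alpha)}.$$

**All Arms.** If $\alpha\le1/6$, then $q(\alpha)\le2\alpha$ because $\log^36>5.7$. A union bound gives $\Pr(\mathcal E)\ge1-\delta$.

Otherwise $K=2$ and $1/6<\alpha<1/4$. The function $q$ is convex, with $q(1/6)\le1/3$ and $q(1/4)\le5/6$, so $q(\alpha)\le6\alpha-2/3$. By independence of the two arms,

$$\Pr(\mathcal E)\ge(5/3-6\alpha)^2=1-4\alpha+(6\alpha-4/3)^2\ge1-\delta.\qquad\square$$

## B From (1) to (2)

Let $0<x<1$, $A=16\sigma^2/x^2$, $B=1+6A$, and $f(s)=\log\log(es)$. The function $f$ increases on $[1,\infty)$ and has slope at most $1/B$ beyond $B$. Hence $f(n)\le f(B)+n/B$.

If $n\ge1$ and $u(n)>x/4$, then, using $6\log\beta\le3\beta$,

$$n<A(5\beta+3f(n))\le A(5\beta+3f(B))+n/2.$$

Therefore $T(x)\le1+A(10\beta+6f(B))$.

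Put $\kappa=\log(2+\log(1+96\sigma^2))$. Since $B\le(1+96\sigma^2)x^{-2}$, we have $f(B)\le\kappa+\log\max(1,\log x^{-2})$. Also $\beta\le2\log(K/\delta)$ and $F(x,K/\delta)\ge x^{-2}\log(K/\delta)\ge1/2$. Together these give

$$T(x)\le C\sigma^2F(x,K/\delta),\qquad C=2\sigma^{-2}+320+\frac{96\kappa}{\log(K/\delta)}.$$

As $C\sigma^2\ge1$, bound (1) implies (2) with $c=2C$. Both claims about $c$ follow from $\kappa=O(\log\log(3+\sigma))$. $\square$

## C Necessity of the Normalizations

This appendix is not used in the proof. Fix $\delta$, and take $K=2$, $D=1$, $\boldsymbol r=1$ and $P=(-1/2,1/2)$. Every admissible mean lies in this $P$, so a test may answer True after one sample, giving $\eta_1=\eta_2=1$. Let the arms be point masses at $\pm x/2$. They are $\sigma$-sub-Gaussian whenever $x\le\sigma$.

- Let $m=1$, $\sigma=1$ and $x\uparrow1$. Without the truncation in $F$, the cost $\mathcal U$ tends to $-\infty$.
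- Let $m=2$ and $x=\sigma\downarrow0$. Then $\mathcal U=2\le\tau$, so (2) requires $c\ge\sigma^{-2}$.
- Let $m=1$, $x=1/2$ and $\sigma\to\infty$. Stopping requires $u(N_1)\le1/2$. This forces $N_1\ge\sigma^2$, and hence $N_1\ge12\sigma^2\log\log(e\sigma^2)$. Since $\mathcal U$ does not depend on $\sigma$, (2) requires $c=\Omega(\log\log\sigma)$.
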